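\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Plus Low Rank Matrix Decomposition:\\ The Exact Threshold for Efficient Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ridge-regularized decomposition of a matrix into a low-rank part and a sparse part, with regularization weights $\lambda,\mu>0$. At an optimal solution, let $\gamma$ be the ratio of the largest discarded singular value to the smallest retained one, let $\theta$ be the corresponding ratio for entries, and put $\rho=1/[(1+\lambda)(1+\mu)(1-\gamma)(1-\theta)]$. The main theorem of Bertsimas, Cory-Wright and Johnson says that alternating minimization finds the optimum when the sparsity pattern is given in advance (so that $\theta=0$) and $\rho<1/2$. We give a modified alternating method that needs no sparsity pattern and finds the optimum whenever $\rho<1$. It uses one singular value decomposition per iteration, needs no estimate of $\gamma$ or $\theta$, and multiplies the squared error by at most $\rho$ per iteration from any start. The threshold cannot be raised unless $\mathrm{P}=\mathrm{NP}$. For all rational $\lambda,\mu>0$ and all positive bounds on $\gamma,\theta$ that permit $\rho>1$, the problem is NP-hard already at rank one. The same threshold holds for a given sparsity pattern. We also give a semidefinite relaxation that is exact if and only if $\rho\le1$.
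\end{abstract}

\noindent\textbf{Keywords:} Sparsity; Rank; Alternating Minimization; Convex Relaxation; NP-Hardness

\section{Introduction}

The \emph{Sparse Plus Low Rank} (SLR) problem asks us to separate a matrix $D\in\mathbb{R}^{n\times n}$ into a low-rank signal $X$ and a matrix $Y$ of occasional gross errors. \citet{bcj} formulate it as
\begin{equation}\label{eq:main}
\min_{X,Y\in\mathbb{R}^{n\times n}}\ f(X,Y):=\|D-X-Y\|^2+\lambda\|X\|^2+\mu\|Y\|^2
\quad\text{s.t.}\quad \mathrm{Rank}(X)\le k_0,\ \|Y\|_0\le k_1,
\end{equation}
where $\lambda,\mu>0$, $1\le k_0<n$, and $\|\cdot\|$ is the Frobenius norm. They attack it by alternating minimization (AM), a semidefinite relaxation, and branch-and-bound over the support of $Y$.

Their main theorem \citep[Section 3.3]{bcj} concerns the problem that remains once the support of $Y$ is fixed. Let $(X^\star,Y^\star)$ solve that problem and put $\gamma=\sigma_{k_0+1}(D-Y^\star)/\sigma_{k_0}(D-Y^\star)$, with $0/0=0$. The theorem asserts linear convergence of AM to $(X^\star,Y^\star)$ if
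\begin{equation}\label{eq:old}
\lambda+\frac{2\mu}{1+\mu}-1>0\qquad\text{and}\qquad \gamma<\frac{1}{1+\lambda}\Big(\lambda+\frac{2\mu}{1+\mu}-1\Big).
\end{equation}
This excludes small regularization weights altogether. It also leaves up to $\binom{n^2}{k_1}$ supports to be searched.

We remove both restrictions and determine how far a theorem of this kind can go. For a solution of \eqref{eq:main}, let $\theta$ be the ratio of the $(k_1+1)$th to the $k_1$th largest absolute entry of $D-X^\star$. If the support is fixed, set $\theta=0$. Our results are stated in terms of
\begin{equation}\label{eq:rho}
\rho=\frac{1}{(1+\lambda)(1+\mu)(1-\gamma)(1-\theta)}.
\end{equation}
Rearranging shows that \eqref{eq:old} is exactly the condition $\rho<1/2$ for a fixed support.

\subsection{Contribution and Structure}

After reviewing earlier work and deriving a basic inequality in Section \ref{sec:prelim}, we prove three results.
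\begin{itemize}
\item In Section \ref{sec:am}, we give a balanced version of AM that converges linearly from any start to the global optimum whenever $\rho<1$ (Theorem \ref{thm:main}). This holds for all $\lambda,\mu>0$, for Problem \eqref{eq:main} itself, and for every partly or fully fixed support.
\item In Section \ref{sec:sdp}, we strengthen the relaxation of \citet{bcj} and show that the new relaxation is exact if and only if $\rho\le1$ (Theorem \ref{thm:sdp}). We also characterize when theirs is exact.
\item In Section \ref{sec:hard}, we prove NP-hardness immediately beyond the curve $\rho=1$, both for Problem \eqref{eq:main} and for a fixed support (Theorem \ref{thm:hard}).
\end{itemize}
The examples in Section \ref{sec:ex} show that AM must be modified to reach the threshold. They also show that the contraction constant stated by \citet{bcj} needs a correction.

\paragraph{Notation:} We write $\ip{\cdot}{\cdot}$ for the Frobenius inner product, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\mathbb{I}$ for the identity, $\mathbf{e}$ for the all-ones vector, and $\otimes$ for the Kronecker product. A \emph{projection} onto a closed set is any nearest point of that set.

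\section{Literature Review and Formulation Properties}\label{sec:prelim}

In Section \ref{ssec:lit}, we describe the closest results and the tools we borrow. In Section \ref{ssec:gaps}, we define $\rho$ for a general partial sparsity pattern. In Section \ref{ssec:obj}, we show how it controls the growth of the objective.

\subsection{Literature Review}\label{ssec:lit}

\subsubsection{Alternating Minimization and Projected Gradient Descent}
AM for the unregularized problem is the GoDec method of \citet{godec}. Guarantees for related methods typically rest on incoherence; see \citet{netrapalli} and, recently, \citet{lyu}. We assume no incoherence, and our target is the optimum of \eqref{eq:main} rather than a planted signal.

For a fixed support, \citet{bcj} identify AM with projected gradient descent on a quadratic with condition number $\kappa=(1+\lambda)/(\lambda+\frac{\mu}{1+\mu})$, and they apply a theorem of \citet{ha}. In these terms \eqref{eq:old} reads $\gamma<2/\kappa-1$. \citet{zbl} prove global linear convergence of projected gradient descent for $\kappa<2$. \citet{tzhang} extends this to the sharp range $\kappa<3$ at exact rank, matching the landscape threshold of \citet{mcrae}. These two convergence theorems assume that the unconstrained minimizer has low rank, which here means $\gamma=0$. For a fixed support our condition is $\gamma<1/\kappa$, with $\kappa$ arbitrary.

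\subsubsection{Convex Envelopes}
The convex envelope of the squared norm on sparse vectors is the squared $k$-support norm \citep{afs}. For its matrix analog, proximal map and semidefinite representation, see \citet{mps}, \citet{aco} and \citet{grg}. With a single rank or cardinality constraint, a gap at the cutoff is known to make the resulting relaxation exact \citep{pilanci,dualiht,grg}. The fixed-support case of Theorem \ref{thm:sdp} is an instance of this principle. Lemma \ref{lem:gap} below is close to the inequalities of \citet{cgo} for quadratic envelopes and to the local concavity bound of \citet{barberha}.

The idea of optimizing how a quadratic is split before convexification comes from \citet{frangioni}; see also \citet{dong}. \citet{cwp} give a lifted relaxation of SLR, which we do not claim to dominate. To our knowledge, the joint criterion \eqref{eq:rho}, the balancing rule with its global rate, and the matching hardness result are new.

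\subsubsection{Hardness}
Weighted rank-one approximation is NP-hard \citep{gillis}, and \citet{bcj} cite this for the hardness of \eqref{eq:main}. That result does not locate a threshold. For this we need a reduction that keeps $\lambda,\mu$ fixed and controls $\gamma,\theta$ at every optimal solution.

\subsection{Sparsity Patterns and Gaps}\label{ssec:gaps}

A \emph{pattern} partitions the entries into a set $\cI_0$ forced to zero, a set $\cI_1$ admitted to the support, and a set $\cF$ of free entries. Let $\cL$ be the space of matrices that vanish on $\cI_0$, and put
\[
\V=\{X:\mathrm{Rank}(X)\le k_0\},\qquad
\W=\{Y\in\cL: Y\text{ has at most }k_1-|\cI_1|\text{ nonzeros in }\cF\}.
\]
We study
\begin{equation}\label{eq:node}
f^\star=\min\{f(X,Y):X\in\V,\ Y\in\W\}.
\end{equation}
The minimum is attained because $f$ is coercive. Without loss of generality, either $\cF=\emptyset$, which we call a \emph{fixed pattern}, or $1\le k_1-|\cI_1|<|\cF|$. Problem \eqref{eq:main} is the case $\cI_0=\cI_1=\emptyset$.

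To treat both blocks at once, let $(\cC,\ell,k)$ stand for either $(\V,1+\lambda,k_0)$ or $(\W,1+\mu,k_1-|\cI_1|)$. The \emph{scores} $s_1\ge s_2\ge\cdots$ of a matrix $T$ are its singular values if $\cC=\V$, and the absolute values of its free entries if $\cC=\W$. A projection onto $\cC$ keeps $k$ components with the largest scores. For $\cC=\W$ it also keeps the entries in $\cI_1$. Define the \emph{ratio} and the \emph{margin} of $T$ by
\[
r_\cC(T)=s_{k+1}/s_k,\qquad M_\cC(T)=\ell\,(1-r_\cC(T)),
\]
with $0/0=0$, and with $r_\W\equiv0$ for a fixed pattern.

A \emph{hard update} of $T$ is a minimizer of $\ell\|Z\|^2-2\ip{T}{Z}$ over $Z\in\cC$, that is, a projection of $T/\ell$ onto $\cC$. The minimizers of $f(\cdot,Y)$ over $\V$ are the hard updates of $D-Y$, and those of $f(X,\cdot)$ over $\W$ are the hard updates of $D-X$. A feasible pair $(X^\star,Y^\star)$ is \emph{stationary} if each block is optimal given the other. Every optimal solution is stationary. For a stationary pair we set
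\[
\gamma=r_\V(D-Y^\star),\quad \theta=r_\W(D-X^\star),\quad A=(1+\lambda)(1-\gamma),\quad B=(1+\mu)(1-\theta),
\]
and $\rho=1/(AB)\in(0,\infty]$, in agreement with \eqref{eq:rho}.

\subsection{Objective Function Properties}\label{ssec:obj}

For $Z\in\operatorname{span}\cC$, define
\begin{equation}\label{eq:R}
R_\cC(Z)=\sup_{G\in\mathbb{R}^{n\times n}}\big\{\operatorname{dist}(G,\cC)^2-\|G-Z\|^2\big\},\qquad
\Phi_\cC(Z)=\|Z\|^2+R_\cC(Z).
\end{equation}
Taking $G=Z$ shows that $R_\cC\ge0$, and clearly $R_\cC=0$ on $\cC$. Let $h(G)$ be the squared norm of a projection of $G$ onto $\cC$. Since $\operatorname{dist}(G,\cC)^2=\|G\|^2-h(G)$,
\begin{equation}\label{eq:conj}
\Phi_\cC(Z)=\sup_G\{2\ip{G}{Z}-h(G)\}.
\end{equation}
Thus $\Phi_\cC$ is convex. It is the square of the norm dual to $\sqrt h$ on $\operatorname{span}\cC$, which is the $k$-support norm of the scores when $\cI_1=\emptyset$. On that span $h(G)\ge\|G\|^2/n^2$, so $\Phi_\cC(Z)\le n^2\|Z\|^2$.

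\begin{lemma}\label{lem:gap}
Let $\hat Z$ be a hard update of $\hat T$ and let $M=M_\cC(\hat T)$. For every $Z\in\operatorname{span}\cC$,
\[
2\ip{\hat T-\ell\hat Z}{Z-\hat Z}\le(\ell-M)\big(\|Z-\hat Z\|^2+R_\cC(Z)\big).
\]
\end{lemma}

\begin{proof}
Put $N=\hat T-\ell\hat Z$ and $r=r_\cC(\hat T)$, so that $\ell-M=\ell r$. If $r=0$, then $N$ is orthogonal to $\operatorname{span}\cC$ and both sides vanish. Otherwise let $G=\hat Z+N/(\ell r)$. The scores of $G$ that come from $\hat Z$ are at least $s_k/\ell$, and the others are at most $s_{k+1}/(\ell r)=s_k/\ell$. Hence $\hat Z$ is a projection of $G$ onto $\cC$, and \eqref{eq:R} gives
\[
R_\cC(Z)\ge\|G-\hat Z\|^2-\|G-Z\|^2=\frac{2}{\ell r}\ip{N}{Z-\hat Z}-\|Z-\hat Z\|^2.\qedhere
\]
\end{proof}

For $a\in\cA:=[1/(1+\mu),\,1+\lambda]$, put $\alpha=1+\lambda-a\ge0$ and $\beta=1+\mu-1/a\ge0$. On $\mathbb{R}^{n\times n}\times\cL$, define
\begin{equation}\label{eq:fa}
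\begin{aligned}
f_a(X,Y)&=f(X,Y)+\alpha R_\V(X)+\beta R_\W(Y)\\
&=\|D\|^2-2\ip{D}{X+Y}+\tfrac1a\|aX+Y\|^2+\alpha\Phi_\V(X)+\beta\Phi_\W(Y).
\end{aligned}
\end{equation}
By the first line, $f_a$ is concave in $a$ and equals $f$ on $\V\times\W$. By the second, it is convex in $(X,Y)$.

\begin{proposition}\label{prop:growth}
Let $(X^\star,Y^\star)$ be stationary, $a\in\cA$, and $(X,Y)\in\mathbb{R}^{n\times n}\times\cL$. With $x=\|X-X^\star\|$ and $y=\|Y-Y^\star\|$,
\[
f_a(X,Y)-f(X^\star,Y^\star)\ge Ax^2-2xy+By^2+(A-a)R_\V(X)+(B-1/a)R_\W(Y).
\]
In particular, the pair is optimal for \eqref{eq:node} if $\rho\le1$, and is the only optimal solution if $\rho<1$.
\end{proposition}

\begin{proof}
Expanding the quadratic $f$ gives
\begin{align*}
f(X,Y)-f(X^\star,Y^\star)={}&(1+\lambda)x^2+(1+\mu)y^2+2\ip{X-X^\star}{Y-Y^\star}\\
&-2\ip{D-Y^\star-(1+\lambda)X^\star}{X-X^\star}\\
&-2\ip{D-X^\star-(1+\mu)Y^\star}{Y-Y^\star}.
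\end{align*}
Apply Cauchy--Schwarz to the first inner product and Lemma \ref{lem:gap} to the other two, and add $\alpha R_\V(X)+\beta R_\W(Y)$. This proves the inequality. At feasible points both $R$ terms vanish. The form $Ax^2-2xy+By^2$ is positive semidefinite if $AB\ge1$ and positive definite if $AB>1$.
\end{proof}

\section{A Balanced Alternating Minimization Method}\label{sec:am}

Proposition \ref{prop:growth} suggests minimizing $f_a$ for some $a\in[1/B,A]$. However, this interval depends on the unknown solution, and it shrinks to a point as $\rho\to1$. We therefore choose $a$ afresh in each iteration, by a rule that refers only to that iteration. We study the two block updates in Section \ref{ssec:sub}, state the method in Section \ref{ssec:alg}, and prove convergence in Section \ref{ssec:opt}.

\subsection{Two Convex Subproblems}\label{ssec:sub}

For $0<c\le\ell$, let $P_\cC^c(T)$ be the minimizer over $\operatorname{span}\cC$ of
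\[
\psi_{c,T}(Z)=\ell\|Z\|^2-2\ip{T}{Z}+(\ell-c)R_\cC(Z)=c\|Z\|^2-2\ip{T}{Z}+(\ell-c)\Phi_\cC(Z).
\]
Thus $P_\V^a(D-Y)$ minimizes $f_a(\cdot,Y)$, and $P_\W^{1/a}(D-X)$ minimizes $f_a(X,\cdot)$. By strong convexity, $Z=P_\cC^c(T)$ is unique and satisfies
\begin{equation}\label{eq:sc}
\psi_{c,T}(Z)+c\|Z-Z'\|^2\le\psi_{c,T}(Z')\qquad\text{for all }Z'\in\operatorname{span}\cC.
\end{equation}
The next formula is a form of the known proximal map of the squared $k$-support norm \citep{afs,mps}. Appendix \ref{app} contains a proof.

\begin{proposition}\label{prop:closed}
If $c=\ell$ or $T$ has at most $k$ nonzero scores, then $P_\cC^c(T)$ is the projection of $T/\ell$ onto $\operatorname{span}\cC$. Otherwise, there is $\tau>0$ with
\[
\sum_i\min\Big\{1,\frac{(\ell-c)(s_i-\tau)_+}{c\tau}\Big\}=k,
\]
and $P_\cC^c(T)$ is obtained by replacing each score $s_i$ with $\min\{s_i/\ell,(s_i-\tau)_+/c\}$, keeping singular vectors or signs. For $\cC=\W$, the entries in $\cI_1$ are divided by $\ell$ and those in $\cI_0$ are set to zero.
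\end{proposition}

We now compare both kinds of update with a reference hard update.

\begin{lemma}\label{lem:block}
Let $\hat Z$ be a hard update of $\hat T$ and let $M=M_\cC(\hat T)$. If $Z=P_\cC^c(T)$, then
\begin{equation}\label{eq:firm}
(c+M)\|Z-\hat Z\|^2+(M-c)R_\cC(Z)\le2\|T-\hat T\|\,\|Z-\hat Z\|.
\end{equation}
If instead $Z$ is a hard update of $T$, then
\begin{equation}\label{eq:hardlip}
(M_\cC(T)+M)\,\|Z-\hat Z\|\le2\|T-\hat T\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=Z-\hat Z$. In the first case, \eqref{eq:sc}, the identity $R_\cC(\hat Z)=0$ and Lemma \ref{lem:gap} give
\begin{align*}
-c\|\Delta\|^2&\ge\psi_{c,T}(Z)-\psi_{c,T}(\hat Z)\\
&=\ell\|\Delta\|^2-2\ip{\hat T-\ell\hat Z}{\Delta}-2\ip{T-\hat T}{\Delta}+(\ell-c)R_\cC(Z)\\
&\ge M\|\Delta\|^2+(M-c)R_\cC(Z)-2\ip{T-\hat T}{\Delta}.
\end{align*}
In the second case, apply Lemma \ref{lem:gap} at $\hat T$ with test point $Z$, and at $T$ with test point $\hat Z$. The sum of the two inequalities is
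\[
2\ell\|\Delta\|^2-2\ip{T-\hat T}{\Delta}\le(2\ell-M-M_\cC(T))\|\Delta\|^2.
\]
Cauchy--Schwarz finishes both cases.
\end{proof}

\subsection{The Algorithm}\label{ssec:alg}

Fix $Y\in\cL$. A \emph{plain sweep} from $Y$ is one round of ordinary AM: a hard update $\hat X\in\V$ of $D-Y$, followed by a hard update $\hat Y\in\W$ of $D-\hat X$. Its convex counterpart with parameter $a\in\cA$ is
\[
X(a)=P_\V^a(D-Y),\qquad Y(a)=P_\W^{1/a}(D-X(a)).
\]
For $\delta\ge0$, we call $a$ \emph{$\delta$-balanced at $Y$} if
\begin{equation}\label{eq:bal}
aR_\V(X(a))+\frac1aR_\W(Y(a))\le sR_\V(X(a))+\frac1sR_\W(Y(a))+\delta\qquad\text{for all }s\in\cA.
\end{equation}
For $\delta=0$, this says that $f_a$ is the largest of the functions $f_s$ at the point that it produces.

\begin{algorithm}[h]
\caption{Balanced Alternating Minimization}\label{alg}
\KwData{An instance of \eqref{eq:node}, a start $Y_0\in\cL$, a tolerance $\delta\ge0$, an iteration count $N$.}
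\For{$t=0,\dots,N-1$}{
find $a\in\cA$ that is $\delta$-balanced at $Y_t$ (for a fixed pattern, take $a=1/(1+\mu)$)\;
$X_{t+1}\leftarrow P_\V^a(D-Y_t)$\;
$Y_{t+1}\leftarrow P_\W^{1/a}(D-X_{t+1})$\;
}
\Return{a plain sweep $(\hat X,\hat Y)$ from $Y_N$}
\end{algorithm}

For a fixed pattern $R_\W\equiv0$, so the stated choice of $a$ is $0$-balanced. In general a scalar search suffices (proof in Appendix \ref{app}).

\begin{proposition}\label{prop:search}
A $0$-balanced parameter exists at every $Y\in\cL$. For fixed $\lambda,\mu$ and any $\delta>0$, bisection finds a $\delta$-balanced parameter in $O(\log(2+n\Lambda^2/\delta))$ steps, where $\Lambda=\|D\|+\|Y\|$.
\end{proposition}

By Proposition \ref{prop:closed}, all the matrices $X(a)$ have the singular vectors of $D-Y$. An iteration therefore needs only one singular value decomposition, including its search.

\subsection{Optimality of Algorithm \ref{alg} for an Arbitrary Sparsity Pattern}\label{ssec:opt}

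The term $(M-c)R_\cC(Z)$ in \eqref{eq:firm} may be negative for either block. Balancing ensures that the two terms together are at least $-\delta$, even when $a\notin[1/B,A]$.

\begin{lemma}\label{lem:contract}
Let $(\hat X,\hat Y)$ be a plain sweep from $\bar Y\in\cL$. Suppose that $A=M_\V(D-\bar Y)$ and $B=M_\W(D-\hat X)$ satisfy $AB\ge1$. If $a$ is $\delta$-balanced at $Y\in\cL$, then
\[
\|Y(a)-\hat Y\|\le\frac{\|Y-\bar Y\|}{\sqrt{AB}}+2\sqrt{(1+\lambda)\delta}.
\]
If moreover $Y=\bar Y$ and $\delta=0$, then $(X(a),Y(a))=(\hat X,\hat Y)$.
\end{lemma}

\begin{proof}
Write $y=\|Y-\bar Y\|$, $x=\|X(a)-\hat X\|$, $y_+=\|Y(a)-\hat Y\|$, $R_0=R_\V(X(a))$ and $R_1=R_\W(Y(a))$. Applying \eqref{eq:firm} to each block gives
\begin{align}
(a+A)x^2+(A-a)R_0&\le2xy,\label{eq:xstep}\\
(1/a+B)y_+^2+(B-1/a)R_1&\le2xy_+.\label{eq:ystep}
\end{align}
We have $1/(1+\mu)\le1/B\le A\le1+\lambda$, so we may take $s=A$ in \eqref{eq:bal}. Since $1/A\le B$, this yields $aR_0+R_1/a\le AR_0+BR_1+\delta$. Adding \eqref{eq:xstep} and \eqref{eq:ystep}, we obtain
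\begin{equation}\label{eq:sum}
(a+A)x^2+(1/a+B)y_+^2\le2x(y+y_+)+\delta.
\end{equation}
Next, note that
\[
2x(y+y_+)-(a+A)x^2\le\frac{(y+y_+)^2}{a+A},\qquad
(a+A)\Big(\frac1a+B\Big)=1+AB+aB+\frac Aa\ge(1+\sqrt{AB})^2 .
\]
Divide \eqref{eq:sum} by $1/a+B\ge1/(1+\lambda)$, use these two bounds, and take square roots:
\[
y_+\le\frac{y+y_+}{1+\sqrt{AB}}+\sqrt{(1+\lambda)\delta}.
\]
Solving for $y_+$ and using $1+1/\sqrt{AB}\le2$ proves the inequality. If $y=\delta=0$, then $y_+=0$, and \eqref{eq:sum} gives $x=0$.
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\lambda,\mu>0$ and let the pattern be arbitrary. Suppose that \eqref{eq:node} has a stationary pair $(X^\star,Y^\star)$ with $\rho<1$, that is,
\[
(1+\lambda)(1+\mu)(1-\gamma)(1-\theta)>1 .
\]
Then this pair is the unique optimal solution. Run Algorithm \ref{alg} with $\delta=0$ from any $Y_0\in\cL$, and let $y_t=\|Y_t-Y^\star\|$.
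\begin{enumerate}
\item For every $t$, we have $y_{t+1}^2\le\rho\,y_t^2$. For a fixed pattern, $y_{t+1}\le\frac{2\rho}{1+\rho}\,y_t$.
\item The output is feasible, $\|\hat X-X^\star\|\le2y_N/A$, $\|\hat Y-Y^\star\|\le4\rho\,y_N$, and
\[
f(\hat X,\hat Y)-f^\star\le\frac4A\,y_N^2\le\frac4A\,\rho^Ny_0^2 .
\]
If $Y_0=0$, then $f(\hat X,\hat Y)\le\big(1+4(1+1/\mu)\rho^N\big)f^\star$.
\item Suppose also that $\mathrm{Rank}(X^\star)=k_0$, and that either the pattern is fixed or $Y^\star$ has $k_1-|\cI_1|$ nonzero free entries. Then all but finitely many iterations are plain sweeps, and $y_{t+1}\le(\rho+o(1))\,y_t$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\delta>0$, iterating Lemma \ref{lem:contract} gives
\[
y_N\le\rho^{N/2}y_0+\frac{2\sqrt{(1+\lambda)\delta}}{1-\sqrt\rho},
\]
and the bounds of part 2 in terms of $y_N$ still hold. Rounding errors in the updates accumulate in the same geometric way. Thus, for fixed $\lambda,\mu$ and $\rho\le\rho_0<1$, relative accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ singular value decompositions and further work polynomial in $n$ and $\log(1/\epsilon)$.
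\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Optimality and uniqueness follow from Proposition \ref{prop:growth}.

\emph{Part 1.} By stationarity, $(X^\star,Y^\star)$ is a plain sweep from $Y^\star$. Lemma \ref{lem:contract} with $\bar Y=Y^\star$ gives $y_{t+1}\le\sqrt\rho\,y_t$. For a fixed pattern, $B=1+\mu$ and $a=1/B<A$. Hence \eqref{eq:xstep} gives $\|X_{t+1}-X^\star\|\le2y_t/(a+A)$. The sparse update is then linear with norm at most $1/B$, so $y_{t+1}\le2y_t/(1+AB)=2\rho y_t/(1+\rho)$.

\emph{Part 2.} The two distance bounds follow by applying \eqref{eq:hardlip} to each block in turn. Since $\hat Y$ is optimal given $\hat X$, and $\hat X$ is optimal given $Y_N$,
\begin{align*}
f(\hat X,\hat Y)-f^\star&\le f(\hat X,Y^\star)-f(X^\star,Y^\star)\\
&=f(\hat X,Y_N)-f(X^\star,Y_N)+2\ip{\hat X-X^\star}{Y^\star-Y_N}\le\frac4A\,y_N^2 .
\end{align*}
If $Y_0=0$, we use $\mu y_0^2=\mu\|Y^\star\|^2\le f^\star$ and $1/A<B\le1+\mu$.

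\emph{Part 3.} The additional assumptions make $r_\V$ continuous at $D-Y^\star$ and $r_\W$ continuous at $D-X^\star$. Let $A_t,B_t$ be the two margins of a plain sweep from $Y_t$. Parts 1 and 2 give $A_t\to A$ and $B_t\to B$. For large $t$ we thus have $A_tB_t>1$, and the last assertion of Lemma \ref{lem:contract} shows that $(X_{t+1},Y_{t+1})$ equals this plain sweep. Two applications of \eqref{eq:hardlip} now give
\[
y_{t+1}\le\frac{4\,y_t}{(A+A_t)(B+B_t)}=(\rho+o(1))\,y_t.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:plain}
By \eqref{eq:hardlip}, unmodified AM satisfies $y_{t+1}\le4\rho\,y_t$ for any pattern, and $y_{t+1}\le2\rho\,y_t$ for a fixed pattern. The second bound recovers the linear convergence asserted by \citet{bcj} under \eqref{eq:old}.
\end{remark}

\section{A Convex Relaxation}\label{sec:sdp}

In this section we turn the family $f_a$ into a single lower bound, which also covers the boundary case $\rho=1$. We use the following known representations (\citealp[Section V]{grg}; \citealp{mps}):
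\begin{align*}
\Phi_\V(X)&=\min\Big\{\operatorname{tr}\Theta:\begin{pmatrix}\Theta&X\\X^T&P\end{pmatrix}\succeq0,\ P\preceq\mathbb{I},\ \operatorname{tr}P\le k_0\Big\},\\
\Phi_\W(Y)&=\sum_{\cI_1}Y_{ij}^2+\min\Big\{\sum_{\cF}\frac{Y_{ij}^2}{p_{ij}}:0\le p_{ij}\le1,\ \sum_{\cF}p_{ij}\le k_1-|\cI_1|\Big\}.
\end{align*}
They show that the relaxation of \citet[Section 4]{bcj} is $\min f_1$. We propose instead to solve, over $X\in\mathbb{R}^{n\times n}$, $Y\in\cL$ and symmetric $2\times2$ matrices $Q$,
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\quad&\|D\|^2-2\ip{D}{X+Y}+(1+\lambda)Q_{11}+(1+\mu)Q_{22}+2Q_{12}\\
\text{s.t.}\quad&Q_{11}\ge\Phi_\V(X),\quad Q_{22}\ge\Phi_\W(Y),\quad
Q\succeq\begin{pmatrix}\|X\|^2&\ip XY\\ \ip XY&\|Y\|^2\end{pmatrix}.
\end{aligned}
\end{equation}
After a Schur complement in the last constraint, this is a semidefinite program of polynomial size.

\begin{theorem}\label{thm:sdp}
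Let $A,B,\rho$ belong to any optimal solution of \eqref{eq:node}. For $a\in\cA$, we have $\min f_a=f^\star$ if and only if $1/B\le a\le A$. The value of \eqref{eq:sdp} is $\max_{a\in\cA}\min f_a\le f^\star$, and it equals $f^\star$ if and only if $\rho\le1$.
\end{theorem}

\begin{proof}
We always have $\min f_a\le f^\star$. If $1/B\le a\le A$, Proposition \ref{prop:growth} gives equality.

Conversely, suppose that $\min f_a=f^\star$. Then each block $\hat Z$ of the optimal solution minimizes its function $\psi_{c,T}$, where $c=a$ or $c=1/a$. Suppose that $c>M:=M_\cC(T)$. Since $c\le\ell$, we have $s_{k+1}>0$. Let $E_k,E_{k+1}$ be the unit-norm components of $T$ that carry the last retained and first discarded scores, and put $z=s_k/\ell$. The matrix $Z'=\hat Z+z(E_{k+1}-E_k)$ lies in $\cC$ and has the same norm as $\hat Z$. By convexity, $\Phi_\cC\le\Phi_\cC(\hat Z)$ on the segment between them. The derivative of $c\|Z\|^2-2\ip TZ$ at $\hat Z$ in the direction $Z'-\hat Z$ is
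\[
-2cz^2+2z(s_k-s_{k+1})=2z^2(M-c)<0,
\]
a contradiction. Hence $a\le A$ and $1/a\le B$.

Now fix $(X,Y)$ in \eqref{eq:sdp}, and write $q_0=Q_{11}-\|X\|^2\ge R_\V(X)$ and $q_1=Q_{22}-\|Y\|^2\ge R_\W(Y)$. Minimizing over $Q_{12}$ leaves
\[
f(X,Y)+(1+\lambda)q_0+(1+\mu)q_1-2\sqrt{q_0q_1}.
\]
This is at least $f_a(X,Y)$ for every $a\in\cA$, because $2\sqrt{q_0q_1}\le aq_0+q_1/a$. Equality can be achieved for some $a$:
\begin{itemize}
\item If $R_\W(Y)=a^2R_\V(X)$ for some $a\in\cA$, take $q_0=R_\V(X)$ and $q_1=R_\W(Y)$.
\item If $R_\W(Y)>a^2R_\V(X)$ at $a=1+\lambda$, where $\alpha=0$, take $q_1=R_\W(Y)$ and $q_0=q_1/a^2$.
\item If $R_\W(Y)<a^2R_\V(X)$ at $a=1/(1+\mu)$, where $\beta=0$, take $q_0=R_\V(X)$ and $q_1=a^2q_0$.
\end{itemize}
So the value of \eqref{eq:sdp} is $\min_{X,Y}\max_af_a$. The function is continuous, convex in $(X,Y)$ and concave in $a$, and $\cA$ is compact. By the minimax theorem, the value equals $\max_a\min f_a$. Finally, $[1/B,A]$ is a nonempty subset of $\cA$ exactly when $\rho\le1$.
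\end{proof}

In particular, the relaxation of \citet{bcj} is exact if and only if $A\ge1$ and $B\ge1$, whereas \eqref{eq:sdp} needs only $AB\ge1$. In a branch-and-bound scheme, Algorithm \ref{alg} and \eqref{eq:sdp} close every node with $\rho<1$ to any positive tolerance without further branching.

\section{Hardness Beyond the Threshold}\label{sec:hard}

We now show that the hypothesis of Theorem \ref{thm:main} is the best possible of its kind. Section \ref{ssec:boundary} constructs an instance with $\rho=1$ whose optimal solutions correspond to sign vectors. Section \ref{ssec:reduction} perturbs it so that the best sign vector is a maximum cut.

\begin{theorem}\label{thm:hard}
Fix rational $\lambda,\mu>0$, and fix $\gamma_0\in(0,1)$ and $\theta_0\in[0,1)$ with
\[
(1+\lambda)(1+\mu)(1-\gamma_0)(1-\theta_0)<1 .
\]
Consider Problem \eqref{eq:main} if $\theta_0>0$, and Problem \eqref{eq:node} with a fixed pattern if $\theta_0=0$. It is NP-hard to approximate $f^\star$ within a factor $1+n^{-9}$. This holds even if $k_0=1$, $D$ is symmetric, and every optimal solution is promised to satisfy $\gamma\le\gamma_0$ and $\theta\le\theta_0$.
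\end{theorem}

\subsection{An Instance on the Threshold}\label{ssec:boundary}

Call $\theta_0>0$ the \emph{free case} and $\theta_0=0$ the \emph{fixed case}. In the free case, choose a rational $a\ne1$ with
\[
\max\Big\{(1+\lambda)(1-\gamma_0),\frac1{1+\mu}\Big\}<a<\min\Big\{\frac1{(1+\mu)(1-\theta_0)},\,1+\lambda\Big\}.
\]
The hypotheses make this interval nonempty. In the fixed case, take $a=1/(1+\mu)$. With $\alpha,\beta$ as in \eqref{eq:fa}, we have $0<\alpha/(1+\lambda)<\gamma_0$ in both cases. In the free case $0<\beta/(1+\mu)<\theta_0$, and in the fixed case $\beta=0$. Put $\nu=1-a+2a\beta$.

Let $m$ be a sufficiently large power of two and let $n=2m$. Throughout this section, implied constants and the meaning of ``large'' depend only on $\lambda,\mu,\gamma_0,\theta_0,a$. We divide $n\times n$ matrices into $2\times2$ blocks $T_{[ij]}$, $1\le i,j\le m$, and put
\[
J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad K=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
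\]
Set $k_0=1$. The remaining choices depend on the case.
\begin{itemize}
\item In the free case, let $C\in\{\pm1\}^{m\times m}$ be the symmetric Sylvester--Hadamard matrix, so that $\sigma_1(C)=\sqrt m$. Let $k_1=2m(m+1)$ and $H_{[ii]}=\big((\alpha m+a-1)J+\nu C_{ii}K\big)/\mu$. For large $m$, all entries of $H_{[ii]}$ are at least $4a$.
\item In the fixed case, let $C=0$ and $H_{[ii]}=0$. Let $\cI_0$ consist of the diagonal blocks and $\cI_1$ of all other entries.
\end{itemize}
In both cases, define $H,S,G,D_0$ by
\begin{gather*}
H_{[ij]}=2aC_{ij}K,\quad S_{[ij]}=aC_{ij}K\quad(i\ne j),\qquad S_{[ii]}=aJ+H_{[ii]},\\
G=m\,\mathbb{I}\otimes J+\frac\nu\alpha\,C\otimes K,\qquad D_0=S+\alpha G.
\end{gather*}
We claim that $D_0=S/a+\beta H$ outside $\cI_0$. On an off-diagonal block both sides equal $(1+2a\beta)C_{ij}K$. On a diagonal block in the free case, both equal $J+(1+\mu)H_{[ii]}$. Let $F$ be the objective $f$ with data $D_0$. Comparing quadratic and linear terms now gives, for $Y\in\cL$,
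\begin{equation}\label{eq:three}
F(X,Y)=\text{const}+\tfrac1a\|aX+Y-S\|^2+\alpha\|X-G\|^2+\beta\|Y-H\|^2 .
\end{equation}
For $x\in\{\pm1\}^m$, let $X_x=xx^T\otimes J$ and $Y_x=S-aX_x$.

\begin{lemma}\label{lem:signs}
Each $(X_x,Y_x)$ is feasible and minimizes each of the three variable terms of \eqref{eq:three} over $\V\times\W$. The two largest singular values of $D_0-Y_x$ are $(1+\lambda)n$ and $\alpha n$. In the free case, the $k_1$th and $(k_1+1)$th largest absolute entries of $D_0-X_x$ are $2a(1+\mu)$ and $2a\beta$.
\end{lemma}

\begin{proof}
The first term vanishes. Let $\Pi=\mathbb{I}\otimes J/2$, an orthogonal projector of rank $m$. Then $G=n\Pi+G'$, where $\Pi G'=G'\Pi=0$ and $\sigma_1(G')\le2|\nu|\sqrt m/\alpha\le n/2$. We have $X_x=nww^T$ for a unit vector $w$ in the range of $\Pi$, so $X_x$ is a best rank-one approximation of $G$. Moreover, $D_0-Y_x=aX_x+\alpha G$ has the stated singular values.

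The diagonal blocks of $Y_x$ are $H_{[ii]}$, which settles the fixed case. In the free case, an off-diagonal block of $Y_x$ is $a(C_{ij}K-x_ix_jJ)$. Two of its entries are zero and the other two agree with $H$. So $Y_x$ agrees with $H$ on $4m+2m(m-1)=k_1$ entries and vanishes elsewhere. The omitted entries of $H$ have magnitude $2a$, the smallest that occurs in $H$. Hence $Y_x$ is a projection of $H$ onto $\W$. Finally, $D_0-X_x=Y_x/a+\beta H$ equals $(1+\mu)H$ on the support of $Y_x$ and $\beta H$ off it.
\end{proof}

We also need every nearly optimal point to be close to one of these solutions.

\begin{lemma}\label{lem:stable}
Let $(X,Y)$ be feasible with $\eta:=F(X,Y)-\min_{\V\times\W}F\le1$. Then some $x\in\{\pm1\}^m$ satisfies $\|X-X_x\|+\|Y-Y_x\|=O(\sqrt{m\eta})$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:signs}, each term of \eqref{eq:three} is within $\eta$ of its minimum. In particular,
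\begin{equation}\label{eq:first}
\|aX+Y-S\|^2\le a\eta .
\end{equation}

We first consider the sparse term. In the free case, let $\Omega$ be a set of $k_1$ entries containing the support of $Y$. Then
\[
\frac\eta\beta\ge\sum_{(p,q)\in\Omega}(Y_{pq}-H_{pq})^2+\sum_{(p,q)\notin\Omega}(H_{pq}^2-4a^2)\ge\frac34\sum_i\|Y_{[ii]}-H_{[ii]}\|^2,
\]
because $H_{pq}^2\ge16a^2$ on the diagonal blocks and $H_{pq}^2=4a^2$ elsewhere. In the fixed case, $Y_{[ii]}=H_{[ii]}=0$. The $i$th diagonal block of $aX+Y-S$ is $a(X_{[ii]}-J)+Y_{[ii]}-H_{[ii]}$. In both cases \eqref{eq:first} therefore gives
\begin{equation}\label{eq:diag}
\sum_i\|X_{[ii]}-J\|^2=O(\eta).
\end{equation}

Next we consider the low-rank term. Write $X=\sigma uv^T$ with $\sigma\ge0$ and unit vectors $u,v$. The minimum of $\|X-G\|^2$ over $\V$ is $\|G\|^2-n^2$, so
\[
(\sigma-n)^2+2\sigma(n-u^TGv)\le\eta/\alpha .
\]
With $u'=u-\Pi u$ and $v'=v-\Pi v$, we have
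\[
1-u^T\Pi v=\tfrac12\big(\|\Pi u-\Pi v\|^2+\|u'\|^2+\|v'\|^2\big),\qquad
u^TG'v\le\tfrac n4\big(\|u'\|^2+\|v'\|^2\big).
\]
Hence $n-u^TGv\ge\frac n4(\|u-\Pi u\|^2+\|v-\Pi u\|^2)$. It follows that $|\sigma-n|=O(\sqrt\eta)$, so $\sigma\ge n/2$. In turn, $\|u-\Pi u\|$ and $\|v-\Pi u\|$ are $O(\sqrt\eta/n)$. Define $z\in\mathbb{R}^m$ by $\sqrt n\,\Pi u=z\otimes(1,1)^T$. Then $\|z\|\le\sqrt m$ and
\begin{equation}\label{eq:z}
\|X-zz^T\otimes J\|\le|\sigma-n|+n\|u-\Pi u\|+n\|v-\Pi u\|=O(\sqrt\eta).
\end{equation}

Together, \eqref{eq:diag} and \eqref{eq:z} give $\sum_i(z_i^2-1)^2=O(\eta)$. Let $x_i$ be the sign of $z_i$, chosen arbitrarily if $z_i=0$. Since $|z_i-x_i|\le|z_i^2-1|$, we get $\|zz^T-xx^T\|\le2\sqrt m\,\|z-x\|=O(\sqrt{m\eta})$. Now \eqref{eq:z} bounds $\|X-X_x\|$, and \eqref{eq:first} then bounds $\|Y-Y_x\|$.
\end{proof}

\subsection{Reduction From Maximum Cut}\label{ssec:reduction}

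\begin{proof}[Proof of Theorem \ref{thm:hard}]
Computing the size $c^\star$ of a maximum cut in an unweighted graph is NP-hard \citep{gjs}. By adding isolated vertices, we may assume that the number of vertices $m$ is a large power of two. Let $L$ be the graph Laplacian, so that $x^TLx=4\operatorname{cut}(x)$ for $x\in\{\pm1\}^m$. Put
\[
E=\frac{L\otimes J}{32(1-a)},\qquad\epsilon=m^{-5},\qquad D=D_0+\epsilon E .
\]
The matrix $D$ is rational, symmetric and computable in polynomial time. The norms of $E$, $D$, $X_x$ and $Y_x$ are all $O(m^{3/2})$. The objective with data $D$ is
\begin{equation}\label{eq:pert}
f(X,Y)=F(X,Y)-2\epsilon\ip{E}{X+Y}+\text{const}.
\end{equation}
Since $X_x+Y_x=S+(1-a)X_x$ and $\ip{L\otimes J}{X_x}=16\operatorname{cut}(x)$, Lemma \ref{lem:signs} gives
\begin{equation}\label{eq:cut}
f(X_x,Y_x)=f(X_{\mathbf e},Y_{\mathbf e})-\epsilon\operatorname{cut}(x).
\end{equation}

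Let $(X^\star,Y^\star)$ be any optimal solution for $D$, and let $\eta=F(X^\star,Y^\star)-\min_{\V\times\W}F$. By optimality and \eqref{eq:pert}, for every sign vector $x$,
\begin{equation}\label{eq:eta}
0\le f(X_x,Y_x)-f^\star=2\epsilon\ip{E}{X^\star+Y^\star-X_x-Y_x}-\eta .
\end{equation}
We have $\lambda\|X^\star\|^2+\mu\|Y^\star\|^2\le f^\star\le\|D\|^2=O(m^3)$. Thus \eqref{eq:eta} gives $\eta=O(m^{-2})$, so $\eta\le1$. Choose $x$ by Lemma \ref{lem:stable}. Using \eqref{eq:eta} again gives $\eta=O(\epsilon m^2\sqrt\eta)$, that is, $\sqrt\eta=O(m^{-3})$. Consequently,
\begin{equation}\label{eq:close}
\|X^\star-X_x\|+\|Y^\star-Y_x\|=O(m^{-5/2}),\qquad f(X_x,Y_x)-f^\star=O(\epsilon/m).
\end{equation}

We now verify the promise. By \eqref{eq:close}, the matrices $D-Y^\star$ and $D-X^\star$ are within $O(m^{-5/2})$ of $D_0-Y_x$ and $D_0-X_x$. Sorted scores are $1$-Lipschitz in the Frobenius norm. Lemma \ref{lem:signs} therefore gives $\gamma=\alpha/(1+\lambda)+o(1)<\gamma_0$. In the free case it also gives $\theta=\beta/(1+\mu)+o(1)<\theta_0$. In the fixed case $\theta=0$.

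Finally, \eqref{eq:cut} and \eqref{eq:close} show that
\[
c^\star\le\frac{f(X_{\mathbf e},Y_{\mathbf e})-f^\star}{\epsilon}\le c^\star+O(1/m).
\]
Replacing $f^\star$ by an estimate within a factor $1+n^{-9}$ changes the middle expression by $O(m^{3}\cdot m^{-9}\cdot m^{5})=O(1/m)$. Rounding to the nearest integer then returns $c^\star$.
\end{proof}

\section{Examples}\label{sec:ex}

We give three instances with $n=2$ and $k_0=1$ that separate our results from those for unmodified AM.

\subsection{An Unknown Sparsity Pattern}
Let $D=\operatorname{diag}(4,3)$, $k_1=1$, $\lambda=1/4$ and $\mu=1$. The pair $X^\star=\operatorname{diag}(16/5,0)$, $Y^\star=\operatorname{diag}(0,3/2)$ is stationary with $A=25/32$ and $B=22/15$. Hence $\rho=48/55$, the optimal value is $7.7$, and Algorithm \ref{alg} converges to this pair from every start. The AM method of \citet{bcj} starts at zero and updates $Y$ first. It stops at $X=\operatorname{diag}(0,12/5)$, $Y=\operatorname{diag}(2,0)$, with value $9.8$. Since $A<1$, their relaxation is not exact either.

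\subsection{A Fixed Sparsity Pattern}
Let $\lambda=\mu=1$, let $\cI_0$ be the diagonal and $\cI_1$ its complement, and let $D=\left(\begin{smallmatrix}10&1\\1&10\end{smallmatrix}\right)$. For $X=3J$ and its optimal $Y$, the matrix $D-Y$ has off-diagonal entries $2$ and eigenvalues $12$ and $8$. This pair is stationary with $\rho=3/4$, so it is the unique optimum. For $X=\frac{19}7K$ and its optimal $Y$, the off-diagonal entries are $-6/7$ and the eigenvalues are $76/7$ and $64/7$. This is a second, suboptimal fixed point of unmodified AM.

\subsection{The Rate of Convergence}
Keep $\lambda=\mu=1$ and the same pattern, and let $D=\left(\begin{smallmatrix}1&b\\b&2/5\end{smallmatrix}\right)$. Let $\chi(w)=\frac53w+O(w^3)$ be the off-diagonal entry of the best rank-one approximation of $\left(\begin{smallmatrix}1&w\\w&2/5\end{smallmatrix}\right)$. If both off-diagonal entries of $Y$ equal $y$, a plain sweep replaces $y$ by $b/2-\chi(b-y)/4$. For $b=0$, this map has derivative $5/12=\rho$ at its fixed point $y=0$. So the local rate in part 3 of Theorem \ref{thm:main} is attained.

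For small $b\ne0$, condition \eqref{eq:old} holds, and AM from zero begins with $y=b/2$, which is not the fixed point. The objective gap is smooth in $y$ and grows quadratically, by Proposition \ref{prop:growth}. The ratio of successive gaps therefore tends to a number close to $25/144$. This exceeds the bound $1/((2\lambda+1)(1+\mu)+\mu)=1/7$ stated by \citet{bcj}. Their derivation of that constant uses a projected gradient rate that requires a convex feasible set. Remark \ref{rem:plain} gives a valid rate under their hypotheses.

\section{Conclusion}

We have shown that the quantity $\rho$ marks the worst-case boundary of efficient global optimization for regularized SLR decomposition. For $\rho<1$, balanced alternating minimization finds the optimum at a dimension-free linear rate, without being given the support. For $\rho=1$, a semidefinite program still gives the optimal value. Beyond the threshold, the problem is NP-hard. Two questions remain. Our reduction concerns inverse-polynomial accuracy, so it does not determine the best approximation ratio for $\rho>1$. It also does not cover Problem \eqref{eq:main} under the degenerate promises $\gamma=0$ or $\theta=0$.

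\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
In the first case, the stated matrix minimizes $\ell\|Z\|^2-2\ip TZ$ over $\operatorname{span}\cC$, and the nonnegative term $(\ell-c)R_\cC$ vanishes there.

In the second case, the sum that defines $\tau$ is continuous in $\tau>0$. It exceeds $k$ near zero and vanishes for large $\tau$, so a solution exists. Let $p_i$ be the $i$th summand, let $Z$ be the stated matrix with new scores $z_i$, and put $G=(T-cZ)/(\ell-c)$ and $\bar g=\tau/(\ell-c)$. The scores $g_i=(s_i-cz_i)/(\ell-c)$ of $G$ fall into three groups:
\begin{itemize}
\item If $s_i\ge\ell\bar g$, then $p_i=1$ and $z_i=g_i=s_i/\ell\ge\bar g$.
\item If $\tau<s_i<\ell\bar g$, then $0<p_i<1$, $g_i=\bar g$ and $z_i=p_i\bar g$.
\item If $s_i\le\tau$, then $p_i=z_i=0$ and $g_i\le\bar g$.
\end{itemize}
Thus $z_i=p_ig_i$ for all $i$. For $\cC=\W$, we also have $Z=G$ on $\cI_1$. Since $0\le p_i\le1$ and $\sum_ip_i=k$, the vector $p$ is a convex combination of indicators of $k$-element sets. Each such set contains $\{i:p_i=1\}$ and avoids $\{i:p_i=0\}$, so it selects $k$ largest scores of $G$. Hence $Z$ is a convex combination of projections $Z_j$ of $G$ onto $\cC$.

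Each $Z_j$ satisfies $\Phi_\cC(Z_j)=\|Z_j\|^2=2\ip G{Z_j}-h(G)$. By convexity, $\Phi_\cC(Z)\le2\ip GZ-h(G)$. So $G$ attains the supremum in \eqref{eq:conj}, and $2G$ is a subgradient of $\Phi_\cC$ at $Z$. The identity $cZ-T+(\ell-c)G=0$ is then the optimality condition for $\psi_{c,T}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:search}]
Implied constants depend only on $\lambda,\mu$. We first show that
\[
d(a)=a^2R_\V(X(a))-R_\W(Y(a))
\]
is H\"older continuous. Let $Z=P_\cC^c(T)$ and $Z'=P_\cC^{c'}(T')$. From $\psi_{c,T}(Z)\le\psi_{c,T}(0)=0$ we get $\|Z\|\le2\|T\|$, and hence $R_\cC(Z)\le4n^2\|T\|^2$. Adding \eqref{eq:sc} for $Z$ and for $Z'$ gives
\[
(c+c')\|Z-Z'\|^2\le(c-c')\big(R_\cC(Z)-R_\cC(Z')\big)+2\ip{T-T'}{Z-Z'}.
\]
We apply this to the low-rank block and then to the sparse block. For $a,a'\in\cA$, the result is
\[
\|X(a)-X(a')\|+\|Y(a)-Y(a')\|=O(n\Lambda|a-a'|^{1/2}).
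\]
Since $\sqrt{\Phi_\cC}$ is a norm bounded by $n\|\cdot\|$, we have
\[
|R_\cC(Z)-R_\cC(Z')|\le(n^2+1)(\|Z\|+\|Z'\|)\,\|Z-Z'\|.
\]
Therefore $|d(a)-d(a')|=O(n^3\Lambda^2|a-a'|^{1/2})$.

For fixed $a$, the function $s\mapsto sR_\V(X(a))+R_\W(Y(a))/s$ is convex, with derivative $d(a)/a^2$ at $s=a$. So the left endpoint of $\cA$ is $0$-balanced if $d\ge0$ there, and the right endpoint is $0$-balanced if $d\le0$ there. Otherwise $d$ changes sign, and any root is $0$-balanced. By the same convexity, $a$ is $\delta$-balanced as soon as
\[
|d(a)|\le\frac{\delta}{(1+\lambda)(1+\mu)^2}.
\]
Bisection keeps a root in its current interval, so after $j$ steps the midpoint satisfies $|d(a)|=O(n^3\Lambda^22^{-j/2})$. This gives the stated number of steps. Each step forms $X(a)$ and $Y(a)$ by Proposition \ref{prop:closed}, and evaluates the two $k$-support norms from their sorted scores \citep{afs}.
\end{proof}

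\end{document}
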